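# A Minimax Analysis of Privacy Constrained Pareto Set Learning with Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective learning returns a Pareto set of models, so that the trade-off can be chosen after training. On sensitive data, the whole set must be differentially private. The cost of one private convex model is known, but the known bounds for the whole set are polynomially far apart, even for two objectives. This paper closes the gap. For a fixed number $m\ge2$ of convex Lipschitz objectives in dimension $d\gtrsim\log(1/\alpha)$, releasing an $\alpha$-accurate Pareto set under $\rho$-zero-concentrated differential privacy takes $\Theta(\sqrt{d/\rho}\,\alpha^{-(m+3)/4})$ records. The set is therefore polynomially harder than one model, even for smooth losses. We obtain matching bounds as a function of strong convexity and smoothness, and we extend the convex rate to population risk. When $m$ grows, we determine the exponent of the sample complexity up to a constant factor. It gives an exponential separation between private and non-private Pareto set learning.

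## I. Introduction

Medical and financial records are subject to strict rules on disclosure, and differential privacy (DP) [1] is the standard guarantee for models trained on them. Such models are rarely judged by one number. Losses on different groups or tasks conflict, and the person who weighs them is often not the person who holds the data. It is then natural to publish the Pareto set and leave the choice to the decision maker [2].

One line of work studies a single private solution. For a convex Lipschitz loss in dimension $d$, excess empirical risk $\alpha$ takes about $\sqrt d/\alpha$ records at a constant privacy level [3]. Population risk takes about $\alpha^{-2}$ more [4]. Private multi-objective selection [5] and submodular maximization [6] also return one solution.

Another line of work answers many optimization queries, which can be taken to be weighted sums of the $m$ objectives. Composition over a grid of weights with mesh $\alpha$ uses about $\sqrt d\,\alpha^{-(m+1)/2}$ records. Private multiplicative weights [7] avoids composition, but its cost grows with the size of the data universe. The only lower bound we know of is the one for a single model. Since neighboring trade-offs are closely related, one might hope that the whole set costs no more than one of its points. To our knowledge, this was open even for $m=2$.

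In this work, we formulate private Pareto set learning as a minimax problem in Sec. III and solve it in Sec. IV. Our contributions are as follows.

- For fixed $m$, we determine the sample complexity up to constant factors, jointly in accuracy, dimension, privacy, strong convexity and smoothness (Theorem 1). For convex losses, the set costs $\alpha^{-(m-1)/4}$ times as much as one model. For smooth and strongly convex losses, the rate changes form at three objectives.
- For convex losses, we show that population risk adds only $\tilde\Theta(\alpha^{-2})$ records (Theorem 2).
- For growing $m$, we show that the sample complexity is $\sqrt{d/\rho}\,\binom{m+\lceil\alpha^{-2}\rceil}{m}^{\Theta(1)}$ (Theorem 3). Without privacy, polynomially many records suffice.

**Table I: Notation**

| Notation | Meaning |
|---|---|
| $n,\ d,\ m$ | number of records, dimension, number of objectives |
| $k$ | $m-1$ |
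| $\alpha,\ \rho$ | accuracy, privacy budget |
| $\mu,\ \beta$ | strong convexity, smoothness |
| $\nu,\ \kappa$ | $\max\{\mu,\alpha\}$ and $\beta^2/\nu$ |
| $\mathcal W$ | Euclidean unit ball of $\mathbb R^d$ |
| $F_\lambda$ | $\sum_i\lambda_iF_i$, for a probability vector $\lambda$ |
| $X$ | preferences, $\{x\in[0,1]^m:\max_ix_i=1\}$ |

The positive constants $c,C$, and those hidden in $\asymp$, may change from line to line. They depend only on $m$. In Sec. II, Lemmas 4 and 5, and Sec. IV-C, they are absolute.

## II. Related Work

### A. Convex Learning

We use two generalization bounds based on stability.

**Fact 1** ([8, Ch. 13]). Let $\hat w$ minimize over $\mathcal W$ the average of $t$ i.i.d. convex 1-Lipschitz losses plus $\frac\alpha2\|w\|^2$. Its expected excess population risk is at most $\alpha/2+4/(\alpha t)$.

**Fact 2** ([9]). Let the loss take values in $[0,4]$. Suppose that replacing one of $n\ge2$ training records changes the loss of a deterministic algorithm by at most $s$ on every test record. For i.i.d. data and $\zeta\le1/2$, with probability at least $1-\zeta$, its empirical and population risks differ by at most
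$$C\Big(s\log n\,\log(1/\zeta)+\sqrt{\log(1/\zeta)/n}\Big).$$

Our hard instances use the interpolation theorem of Taylor, Hendrickx and Glineur [10]. We include the argument because we also need to control the gradients.

**Fact 3.** Suppose that finitely many triples $(y_j,g_j,\varphi_j)$ satisfy
$$\varphi_i-\varphi_j-\langle g_j,y_i-y_j\rangle\ge\frac{\|g_i-g_j\|^2}{2L}\qquad\text{for all }i,j.\tag{1}$$
Then some convex $L$-smooth function has gradient $g_j$ at each $y_j$, and all its gradients lie in $\operatorname{conv}\{g_j\}$.

*Proof.* Let $\Psi(g)=\max_j\{\langle y_j,g\rangle-\varphi_j+\|g-g_j\|^2/(2L)\}$ on $\operatorname{conv}\{g_j\}$, and $+\infty$ elsewhere. This function is $1/L$-strongly convex. By (1), index $j$ attains the maximum at $g_j$, so $y_j\in\partial\Psi(g_j)$. The conjugate of $\Psi$ has the required properties. ∎

### B. Differential Privacy

Two datasets are adjacent if they differ by the replacement of one record.

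**Definition 1** ([11]). A mechanism satisfies $\rho$-zero-concentrated DP ($\rho$-zCDP) if, for all adjacent datasets and all $a>1$, the Rényi divergence of order $a$ between its output laws is at most $\rho a$.

We use the following properties from [11].

- Budgets add under adaptive composition and are preserved by post-processing.
- Adding $\mathcal N(0,\Sigma)$ to a statistic is $\rho$-zCDP if its change $\Delta$ between adjacent datasets always satisfies $\Delta^\top\Sigma^{-1}\Delta\le2\rho$.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

Our algorithm draws on localization [12], on correlated Gaussian noise for releasing functions [13], and on the low sensitivity of gradient differences [14]. Our lower bounds use the fingerprinting argument of [15], [16].

### C. Multi-objective Optimization

A convex body in $\mathbb R^m$ can be approximated within $\alpha$ by a polytope of size $O(\alpha^{-(m-1)/2})$ [17], [18]. Succinct convex Pareto curves are studied in [19]. Lemma 1 obtains the same square-root saving through the classical weighted least squares scalarization [20]. Our two-sided accuracy criterion follows the one used in Pareto set identification [21].

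Generalization for non-private multi-objective learning is studied in [22], [23]. Avent et al. [24] ask about the privacy guarantee of an estimated Pareto front. Their front is the privacy-utility curve of a training procedure, which is a different object from ours.

## III. Pareto Set Learning under DP

In this section, we define the problem and present the algorithm.

### A. Setting and Threat Model

A record is a vector $f=(f_1,\dots,f_m)$ of losses on $\mathcal W$. The class $\mathcal F(\mu,\beta)$ contains the records whose components are 1-Lipschitz, $\mu$-strongly convex and $\beta$-smooth. We allow $\mu=0$ and $\beta=\infty$. For a nonsmooth loss, $\nabla f_i$ is a fixed selection of subgradients of norm at most one. Throughout, $m\ge2$, $\beta\ge1$ and $0<\rho\le1$. Additive constants play no role, so we take $f(0)=0$.

A trusted curator holds $n$ records and publishes a nonempty compact set $S\subseteq\mathcal W$. The adversary sees all of $S$. In the *empirical model*, the objective vector $F$ is the average of the records. In the *population model*, the records are i.i.d. and $F$ is their expectation.

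### B. Pareto Error and Sample Complexity

**Definition 2.** The Pareto error $\operatorname{err}_F(S)$ is the least $\varepsilon\ge0$ for which both of the following hold.

1. *Coverage.* For every $w\in\mathcal W$, some $w'\in S$ has $F_i(w')\le F_i(w)+\varepsilon$ for all $i$.
2. *Non-domination.* No $w'\in S$ and $w\in\mathcal W$ have $F_i(w')>F_i(w)+\varepsilon$ for all $i$.

The error is always at most 2. Let $n^*$ be the least $n$ for which some $\rho$-zCDP mechanism has $\mathbb E\operatorname{err}_F(S)\le\alpha$ on every dataset from $\mathcal F(\mu,\beta)$. Define $n^*_{\rm pop}$ in the same way for the population model.

**Remark 1.** A mechanism for $n$ records gives one for any multiple $qn$, with the same privacy and error. One averages disjoint blocks of $q$ records, which is allowed because $\mathcal F(\mu,\beta)$ is convex. To prove a lower bound of $n_0$ in either model, it therefore suffices to rule out every $n\in[n_0,2n_0]$.

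Our rates are expressed through
$$R(h,\kappa)=\sum_{j\ge0:\ 2^{-j}\ge h}2^{jk}\min\{1,\kappa4^{-j}\}.\tag{2}$$
Consecutive terms have bounded ratio. Changing $h$ or $\kappa$ by a constant factor changes $R$ by a constant factor, and $R(h,\kappa)=R(h,\min\{\kappa,h^{-2}\})$.

### C. Multilevel Algorithm

The algorithm first replaces each $f_i$ by
$$f_i+2+\tfrac{\nu-\mu}2\|w\|^2.\tag{3}$$
This changes the Pareto error by at most $\alpha$. The new losses take values in $[1,4]$. They are 2-Lipschitz, $\nu$-strongly convex and $2\beta$-smooth. For their average $F$ and a preference $x\in X$, define
$$\Phi_x(w)=\frac12\sum_ix_i^2F_i(w)^2,\qquad G_x(w)=\sum_ix_i^2F_i(w)\nabla F_i(w).$$
Let $w_x$ minimize $\Phi_x$ on $\mathcal W$, and write $\operatorname{gap}_x(w)=\Phi_x(w)-\Phi_x(w_x)$.

The set $X$ is the union of $m$ faces $\{x_i=1\}$, each a copy of $[0,1]^k$. Let $h_*$ be the largest power of $1/2$ with $h_*^2\le\alpha$, and fix an integer $T\ge C/(\nu\alpha)$.

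**Algorithm 1: Private Pareto Set Learning**

For each face, and for $h=1,\frac12,\dots,h_*$, perform Steps 1 and 2 on the grid of mesh $h$. Let $N$ be the number of grid points and $\mathcal L$ the Laplacian of the grid graph.

- **Step 1 (Localization).** Set $r=14h\sqrt{m/\nu}$. If $h=1$, set every center $c_x$ to $0$. Otherwise, round $x$ down to the previous grid and let $c_x$ be the model computed there. If two adjacent grid points have centers more than $3r$ apart, stop and output $\{0\}$. Let $K_x=\{w\in\mathcal W:\|w-c_x\|\le r\}$.
- **Step 2 (Descent).** Set
$$\Lambda=\frac1N\Big(I+\frac{\mathcal L}{\kappa h^2}\Big),\qquad \sigma^2=\frac{c\,\nu h^2T}{d\,R(h,\kappa)},\qquad\eta_t=\frac4{\nu(t+1)}.$$
Start from $w_{x,1}=c_x$. For $t=1,\dots,T$, draw fresh noise $(\xi_{x,t})_x\sim\mathcal N(0,\sigma^2\Lambda^{-1}\otimes I_d)$ and update
$$w_{x,t+1}=\Pi_{K_x}\big(w_{x,t}-\eta_t(G_x(w_{x,t})+\xi_{x,t})\big).$$
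The model at $x$ is $\hat w_x=\sum_{t\le T}t\,w_{x,t}\big/\sum_{t\le T}t$.

**Output.** For $x\in X$, let $\hat w(x)$ be the average of the finest-level models $\hat w_{x'}$ from all faces, with weights proportional to $(1-\|x-x'\|_\infty/h_*)_+$. Return $S=\hat w(X)$.

## IV. Theoretical Analysis

We first relate Pareto sets to simpler objects in Sec. IV-A. We then treat a fixed number of objectives in Sec. IV-B and a growing number in Sec. IV-C.

### A. Simplified Formulation

Lemmas 1 to 3 reduce the upper bound to finitely many scalar problems. Lemmas 4 and 5 reduce the lower bound to estimating an average of Lipschitz vector fields.

**Lemma 1.** After the replacement (3), $\Phi_x$ is $\nu$-strongly convex with subgradient $G_x$, and $\|G_x\|\le8m$. For all $x,x'\in X$ and $w\in\mathcal W$,
$$\operatorname{gap}_{x'}(w)\le2\operatorname{gap}_x(w)+80\|x-x'\|^2.\tag{4}$$
In particular, $\|w_x-w_{x'}\|\le13\|x-x'\|/\sqrt\nu$.

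*Proof.* With $\Delta_i=F_i(w)-F_i(w_0)$, we have
$$\Phi_x(w)-\Phi_x(w_0)=\sum_ix_i^2F_i(w_0)\Delta_i+\frac12\sum_ix_i^2\Delta_i^2.\tag{5}$$
Since $\sum_ix_i^2F_i(w_0)\ge1$, the first claim follows from the strong convexity of the $F_i$.

Now take $w_0=w_x$. For $t\in(0,1]$, convexity gives $0<F_i(w_x+t(w-w_x))\le F_i(w_x)+t\Delta_i$. Using the optimality of $w_x$ and letting $t\to0$ shows that the first sum in (5) is nonnegative. Hence $\sum_ix_i^2\Delta_i^2\le2\operatorname{gap}_x(w)$.

Put $a=x'-x$, so that $x_i'^2-x_i^2=2x_ia_i+a_i^2$. We have $\frac12|F_i(w)^2-F_i(w_x)^2|\le\min\{4|\Delta_i|,8\}$. By Cauchy–Schwarz,
$$\big|\Phi_{x'}(w)-\Phi_{x'}(w_x)-\operatorname{gap}_x(w)\big|\le8\|a\|\sqrt{2\operatorname{gap}_x(w)}+8\|a\|^2\le\operatorname{gap}_x(w)+40\|a\|^2.$$
Thus, for every $w$,
$$-40\|a\|^2\le\Phi_{x'}(w)-\Phi_{x'}(w_x)\le2\operatorname{gap}_x(w)+40\|a\|^2.$$
The upper bound at $w$ and the lower bound at $w_{x'}$ give (4). The last claim follows from (4) at $w=w_x$ and strong convexity. ∎

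**Lemma 2.** Let $\hat w:X\to\mathcal W$ be continuous. Then $\operatorname{err}_F(\hat w(X))\le\varepsilon$ under either of the following conditions.

(a) After the replacement (3), $\operatorname{gap}_x(\hat w(x))\le\varepsilon$ for all $x$.

(b) For all $x$, the model $\hat w(x)$ minimizes $F_\lambda$ to within $\varepsilon$, where $\lambda=x/\|x\|_1$.

*Proof.* No $w$ satisfies $F_i(\hat w(x))>F_i(w)+\varepsilon$ for all $i$ with $x_i>0$. This is immediate under (b) and follows from (5) under (a). It proves non-domination.

For coverage, fix $w$ and set $U_i(x)=(F_i(\hat w(x))-F_i(w)-\varepsilon)_+$. The set $X$ is homeomorphic to a simplex. By Brouwer's theorem, the map $x\mapsto(x+U(x))/\|x+U(x)\|_\infty$ has a fixed point. At that point $U(x)=ax$ for some $a\ge0$. The first paragraph excludes $a>0$, so $U(x)=0$. ∎

The next lemma is a Gaussian version of a standard high-probability bound [25].

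**Lemma 3.** Let $\Phi$ be $\nu$-strongly convex on a compact convex set. Run the projected iteration and averaging of Step 2, with subgradients of norm at most $G$ and i.i.d. noise $\mathcal N(0,s^2I_d)$. With probability at least $1-2e^{-d}$, the output is suboptimal by at most $(8G^2+44ds^2)/(\nu T)$.

*Proof.* Let $w^*$ be the minimizer and $r_t=\|w_t-w^*\|$. Strong convexity and the nonexpansiveness of projection give
$$\Phi(w_t)-\Phi(w^*)\le\tfrac\nu8\big[(t-1)r_t^2-(t+1)r_{t+1}^2\big]+\eta_t(G^2+\|\xi_t\|^2)-\langle\xi_t,w_t-w^*\rangle-\tfrac\nu4r_t^2.$$
Multiply by $t$ and sum. The first terms telescope to a nonpositive number.

Let $Z$ be the weighted sum of the last two terms. The Gaussian moment generating function, applied one step at a time, gives $\mathbb E\exp(\nu Z/(2Ts^2))\le1$. So $Z\le2Tds^2/\nu$ except with probability $e^{-d}$.

A chi-squared tail bound gives $\sum_t\|\xi_t\|^2\le5Tds^2$ except with probability $e^{-d}$. Since $t\eta_t\le4/\nu$, the total is at most $T(4G^2+22ds^2)/\nu$. Divide by $T(T+1)/2$ and use convexity. ∎

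We turn to the lower bound. Fix a finite set $\Theta\subset\mathbb R^k_{\ge0}$ inside the unit ball. Fix also $\tau,\ell\in(0,1]$, $b\ge1$ and $\gamma>0$ such that
$$\max_{\theta\in\Theta}\tau\|\theta\|_1\le1,\qquad\gamma\le\tau\min\{\tfrac14,b^2\ell^2\},\qquad d\ge C(k+\log|\Theta|).\tag{6}$$
Put $d'=\lceil d/2\rceil$. A field $g:\Theta\to\mathbb R^{d'}$ is *admissible* if, for all $\theta,\theta'$,
$$\|g(\theta)\|\le\frac1{12},\qquad\|g(\theta)-g(\theta')\|\le\frac{\|\theta-\theta'\|}{6\ell}.$$

In the next lemma, a public function routes the Pareto set through well-separated locations, one for each $\theta$. Each record stores a value of its field as a gradient at each location. Feldman [26] used nearly orthogonal locations to hide many bits in one convex loss, for a different purpose.

**Lemma 4.** Assume (6) and fix $0\le p\le\gamma/(100b)$. The class $\mathcal F(\gamma/12,b)$ contains a blank record and a record $f^g$ for each admissible $g$, and there is a decoder $S\mapsto\hat g$, with the following property. Let $F$ be a finite mixture with weights $p_g$ on the records $f^g$, where $\sum_gp_g=p$, and weight $1-p$ on the blank. Put $\bar g=\sum_gp_gg$. Then, for all $S$ and $\theta$,
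$$\|\hat g(\theta)-\bar g(\theta)\|^2\le\tfrac1{100}\|\bar g(\theta)\|^2+C\gamma\operatorname{err}_F(S).\tag{7}$$

*Proof.* Write $\Delta$ for the difference between the values at $\theta$ and $\theta'$, and put $t=\|\Delta\theta\|/\ell$.

**Locations.** The Gaussian kernel is positive definite, so there are unit vectors indexed by $\Theta$ with inner products $e^{-t^2}$. Their squared distances lie between $\min\{1,t^2\}$ and $2t^2$. Apply a Johnson–Lindenstrauss map that preserves their squared norms and distances within a factor of two, and divide by four. This gives vectors $\phi_\theta\in\mathbb R^{d-d'-k}$ with
$$\|\phi_\theta\|\le1,\qquad\tfrac16\min\{1,t\}\le\|\Delta\phi\|\le\tfrac t2.$$
Set $a_\theta=\phi_\theta/b$. Then $\gamma\|\Delta a\|^2\le\tau\|\Delta\theta\|^2/4$ by (6). Every admissible $g$ satisfies $\|\Delta g\|\le\|\Delta\phi\|$.

**Records.** Write a model as $y=(s,u,v)\in\mathbb R^k\times\mathbb R^{d-d'-k}\times\mathbb R^{d'}$.

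Apply Fact 3 to the points $(a_\theta,0)$, with gradients $(ba_\theta,g(\theta))$ and values $b\|a_\theta\|^2/2$. The left side of (1) is $\|\Delta\phi\|^2/(2b)$, and the squared gradient difference is at most $2\|\Delta\phi\|^2$. We obtain a convex, $2b$-smooth, 2-Lipschitz function $P_g(u,v)$ with $\|\nabla_vP_g\|\le1$. For the blank record, take $P=0$.

Apply Fact 3 again at the points $(\theta,a_\theta)$, with the values and gradients of the quadratic
$$\tfrac{\tau-\gamma}2\|s\|^2-\tfrac{\gamma+pb}2\|u\|^2.$$
The left side of (1) is at least $\frac{3\tau}8\|\Delta\theta\|^2-\gamma\|\Delta a\|^2\ge\frac\tau8\|\Delta\theta\|^2$. The squared gradient difference is at most $\tau^2\|\Delta\theta\|^2+4\gamma^2\|\Delta a\|^2\le2\tau\|\Delta\theta\|^2$. We obtain a convex, 8-smooth, 2-Lipschitz function $H(s,u)$.

Define
$$f_m^g(y)=\tfrac\gamma2\|y\|^2+H(s,u)+P_g(u,v),\qquad f_i^g(y)=f_m^g(y)-s_i\quad(i\le k).$$
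On the ball of radius 6, these losses are 7-Lipschitz, $11b$-smooth and $\gamma$-strongly convex. So $w\mapsto f^g(6w)/400$ lies in $\mathcal F(\gamma/12,b)$. This rescaling divides errors by 400, and we work with the unscaled losses from now on.

**Decoder.** Choose $(\hat s,\hat u,\hat v)\in S$ with $(\hat s,\hat u)$ nearest to $(\theta,a_\theta)$, breaking ties lexicographically. Return $\hat g(\theta)=-\gamma\hat v$.

Put $r_1=\|\bar g(\theta)\|/\gamma\le1/100$ and $r_2=\sqrt{2\operatorname{err}_F(S)/\gamma}$. If $r_2>1$, then $\|\hat g(\theta)-\bar g(\theta)\|\le7\gamma r_2$, which gives (7). Assume $r_2\le1$.

Let $\lambda=(\tau\theta,\,1-\tau\|\theta\|_1)$ and $y_\theta=(\theta,a_\theta,0)$. The prescribed gradients cancel in the first two blocks, so
$$\nabla F_\lambda(y_\theta)=(0,0,\bar g(\theta)).$$
Coverage gives $y'\in S$ with $F_\lambda(y')\le F_\lambda(y_\theta)+\gamma r_2^2/2$. Strong convexity then gives $\|y'-y_\theta\|\le2r_1+r_2$. Hence
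$$\|(\hat s,\hat u)-(\theta,a_\theta)\|\le2r_1+r_2.$$

Let $\bar P=\sum_gp_gP_g$, and let $v^\circ$ minimize $\frac\gamma2\|v\|^2+\bar P(\hat u,v)$ over $\mathbb R^{d'}$. Then $\gamma v^\circ=-\nabla_v\bar P(\hat u,v^\circ)$. So $\|v^\circ\|\le p/\gamma\le1$, and $(\hat s,\hat u,v^\circ)$ lies in the ball of radius 6. Replacing $\hat v$ by $v^\circ$ lowers every objective by at least $\frac\gamma2\|\hat v-v^\circ\|^2$. Non-domination therefore gives $\|\hat v-v^\circ\|\le r_2$.

Finally, put $r_3=\|v^\circ+\bar g(\theta)/\gamma\|$. The function $\bar P$ is $(\gamma/50)$-smooth and $\nabla_v\bar P(a_\theta,0)=\bar g(\theta)$. Hence
$$50r_3\le\|\hat u-a_\theta\|+\|v^\circ\|\le3r_1+r_2+r_3.$$
It follows that $\|\hat g(\theta)-\bar g(\theta)\|\le\gamma(r_2+r_3)\le\|\bar g(\theta)\|/16+2\gamma r_2$. Squaring gives (7). ∎

Equip $\Theta$ with the uniform probability measure.

**Lemma 5.** Assume (6). For $j=0,\dots,J$, let $\Psi_j$ be a family of $N_j$ real functions on $\Theta$, each with squared $L^2$ norm $\omega_j/N_j>0$. Suppose that all these functions are mutually orthogonal. Suppose also that, for each $j$, all the fields
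$$g_z=\frac1{\sqrt{d'}}\sum_{\psi\in\Psi_j}\psi\,z_\psi,\qquad z_\psi\in\{\pm1\}^{d'},$$
are admissible. If $n\ge C(b/\gamma)\sqrt{d/\rho}\sum_j\sqrt{N_j}$, then in either model every $\rho$-zCDP mechanism has
$$\mathbb E\operatorname{err}_F(S)\ge\frac{c\,d}{\rho\gamma n^2}\sum_j\omega_jN_j$$
on some instance from $\mathcal F(\gamma/12,b)$.

*Proof.* Put $V_j=N_jd'$, $n_j=\lfloor\sqrt{V_j/\rho}/12\rfloor\ge1$ and $p=\sum_jn_j/n$. The assumption on $n$ gives $p\le\gamma/(100b)$, so Lemma 4 applies.

Draw independent uniform vectors $\pi^j\in[-1,1]^{V_j}$. A record of type $j$ is $f^{g_z}$, where $z$ has independent signs with mean $\pi^j$. In the empirical model, take $n_j$ independent records of type $j$. In the population model, give type $j$ probability $n_j/n$. All other records are blank. In both models,
$$\bar g=\sum_j\frac{n_j}{n\sqrt{d'}}\sum_{\psi\in\Psi_j}\psi\,\zeta^j_\psi.$$
Here $\zeta^j$ is the sample mean of the type-$j$ signs in the empirical model, and $\zeta^j=\pi^j$ in the population model. Let $\hat\zeta^j$ be the corresponding coefficients of $\hat g$, clipped to $[-1,1]$.

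Fix $j$ and drop it from the superscripts. For a coordinate $i$, let $\Gamma_i(\pi_i)=\mathbb E[\hat\zeta_i\mid\pi_i]$. Differentiating the law of the signs gives
$$\mathbb E\Big[\hat\zeta_i\sum_z(z_i-\pi_i)\,\Big|\,\pi_i\Big]=(1-\pi_i^2)\,\Gamma_i'(\pi_i),$$
where the sum runs over the type-$j$ records. Integrating by parts and summing over $i$ gives
$$2\,\mathbb E\langle\hat\zeta,\pi\rangle=\mathbb E\sum_z\langle\hat\zeta,z-\pi\rangle.$$

Condition on the types and consider one summand $Y$. Define $Y'$ in the same way, but run the mechanism with that record replaced by the blank. Given $\pi$, the new output is independent of $z$. So $\mathbb EY'=0$ and $\mathbb EY'^2\le V_j$. By zCDP at order two, the chi-squared divergence between the two output laws is at most $e^{2\rho}-1\le7\rho$. Cauchy–Schwarz gives
$$\mathbb EY\le\sqrt{7\rho V_j}.\tag{8}$$
The expected number of summands is $n_j$, so $\mathbb E\langle\hat\zeta,\pi\rangle\le V_j/6$. On the other hand, $\mathbb E\langle\zeta,\pi\rangle=\mathbb E\|\pi\|^2=V_j/3$. A second use of Cauchy–Schwarz gives $\mathbb E\|\hat\zeta-\zeta\|^2\ge V_j/12$.

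Let $W=\sum_j(n_j/n)^2\omega_j$. Orthogonality gives $\|\bar g\|_{L^2}^2\le W$, and Bessel's inequality gives $\mathbb E\|\hat g-\bar g\|_{L^2}^2\ge W/12$. Averaging (7), we find
$$W/12\le W/100+C\gamma\,\mathbb E\operatorname{err}_F(S).$$
Since $n_j^2\ge c\,dN_j/\rho$, the bound holds on average over the random instance, and hence for some instance. ∎

### B. Fixed Number of Objectives

**Theorem 1.** Let $0<\alpha\le c$, $0\le\mu\le c$, $\beta\in[1,\infty]$ and $d\ge C\log(1/\alpha)$. Put $\nu=\max\{\mu,\alpha\}$ and $\kappa=\beta^2/\nu$. Then
$$n^*\asymp\sqrt{\frac{d\,R}{\rho\,\nu\,\alpha}},\qquad R=R(\sqrt\alpha,\kappa).\tag{9}$$
The factor $R$ has the following order.

- **Case-I** ($\kappa\alpha\ge1$): $R\asymp\alpha^{-(m-1)/2}$.
- **Case-II** ($\kappa\alpha<1$, $m=2$): $R\asymp\sqrt\kappa$.
- **Case-III** ($\kappa\alpha<1$, $m=3$): $R\asymp\kappa\log(2/(\kappa\alpha))$.
- **Case-IV** ($\kappa\alpha<1$, $m\ge4$): $R\asymp\kappa\,\alpha^{-(m-3)/2}$.

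Case-I applies whenever $\beta=\infty$ or $\mu\le\alpha$. In particular, for $\mu=0$ and every $\beta\ge1$,
$$n^*\asymp\sqrt{d/\rho}\ \alpha^{-(m+3)/4}.$$

*Proof.* The four cases follow by splitting the sum (2) at $2^j=\sqrt\kappa$. For the upper bound in (9), we analyze Algorithm 1.

**Privacy.** Let $F$ and $F'$ come from adjacent datasets, and put $\delta_i=F_i-F_i'$. The change in $G_x(w)$ is
$$D_x(w)=\sum_ix_i^2\big(\delta_i(w)\nabla F_i(w)+F_i'(w)\nabla\delta_i(w)\big).$$
Each of $n\delta_i$, $n\nabla\delta_i$, $F_i'$ and $\nabla F_i$ is bounded by 4 and is $4\beta$-Lipschitz. Therefore
$$\|D_x(w)\|\le\frac Cn,\qquad\|D_x(w)-D_{x'}(w')\|\le\frac Cn\big(\|x-x'\|+\beta\|w-w'\|\big).\tag{10}$$

Condition on all earlier noisy gradients. They determine the current iterates and the outcome of the test in Step 1. If the test passed, iterates at adjacent grid points are within $5r$. The second bound in (10) is then at most $Ch\sqrt\kappa/n$ on each of the at most $kN$ edges. The stacked change $D$ thus satisfies
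$$D^\top(\Lambda\otimes I_d)D=\frac1N\sum_x\|D_x\|^2+\frac1{N\kappa h^2}\sum_{x\sim x'}\|D_x-D_{x'}\|^2\le\frac C{n^2}.$$
For $\kappa=\infty$, the second sum is absent.

A level costs at most $CT/(n^2\sigma^2)\le CdR(h,\kappa)/(n^2\nu h^2)$ in zCDP. The sum over levels and faces is at most $CdR/(n^2\nu\alpha)$. This is at most $\rho$ when $n$ is a large enough multiple of the right side of (9).

**Noise variance.** Put $M=1/h+1\le2/h$. The grid Laplacian has an orthonormal eigenbasis of products of cosines, indexed by $q\in\{0,\dots,M-1\}^k$. Their squared entries are at most $2^k/N$. The eigenvalues satisfy
$$\sum_i4\sin^2\frac{\pi q_i}{2M}\ge h^2\|q\|^2.$$
Grouping the indices $q$ by the dyadic size of $\|q\|_\infty$ gives
$$(\Lambda^{-1})_{xx}\le2^k\sum_q\frac1{1+\|q\|^2/\kappa}\le C\,R(h,\kappa).$$
Each grid point therefore sees i.i.d. isotropic noise with variance at most $C\sigma^2R(h,\kappa)$. For suitable constants in $\sigma^2$ and $T$, the bound of Lemma 3 is at most $h^2$. There are at most $C\alpha^{-k/2}$ runs, and $d\ge C\log(1/\alpha)$. So all runs satisfy this bound except with probability $\alpha$.

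**Accuracy.** On that event, we show by induction that $\operatorname{gap}_x(\hat w_x)\le h^2$ at every level. At $h=1$, we have $K_x=\mathcal W$. At a later level, (4) gives
$$\operatorname{gap}_x(c_x)\le2(2h)^2+80mh^2\le88mh^2.$$
Strong convexity gives $\|c_x-w_x\|\le r$, so $w_x\in K_x$. By Lemma 1, adjacent centers are within $2r+13h/\sqrt\nu\le3r$, so the test passes. Lemma 3 completes the induction.

The final map $\hat w$ is continuous. By convexity and (4), $\operatorname{gap}_x(\hat w(x))\le82m\alpha$ for every $x\in X$. Lemma 2(a) bounds the Pareto error. Adding the effect of (3) and of the failure event, we get $\mathbb E\operatorname{err}_F(S)\le C\alpha$. Running the algorithm with $\alpha/C$ proves the upper bound.

**Lower bound.** Let $A$ be a large constant, chosen below. Take $h=4^{-J}$ with $A\alpha\le h^2<16A\alpha$, and set
$$\tau=k^{-1/2},\quad\gamma=\max\{12\mu,\tau h^2\},\quad b=\min\Big\{\beta,\frac{\sqrt{\gamma/\tau}}h\Big\},\quad\ell=\frac{\sqrt{\gamma/\tau}}b.$$
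Let $\Theta=\tau4^{-J-1}\{0,\dots,4^{J+1}-1\}^k$. For small enough $\mu$ and $\alpha$, condition (6) holds, with $b\ge1$ and $h\le\ell\le1/2$. Moreover, $\mathcal F(\gamma/12,b)\subseteq\mathcal F(\mu,\beta)$.

Let $\psi_0$ be the piecewise linear function with values $0,1,-2,1,0$ at $0,\frac14,\frac12,\frac34,1$, and zero outside $[0,1]$. For $0\le j\le J$, let $\Psi_j$ consist of the $N_j=4^{jk}$ functions
$$c\,\min\{1,4^{-j}/\ell\}\prod_{i=1}^k\psi_0\big(4^j\theta_i/\tau-q_i\big),\qquad q\in\{0,\dots,4^j-1\}^k.$$
Within a level, these functions are supported on cubes with disjoint interiors and vanish on the boundaries. So they are orthogonal, and for small $c$ their signed sums are admissible.

Functions from different levels are also orthogonal. Their inner product factors over the coordinates, and in each coordinate the coarser factor is affine on the support of the finer one. The finer factor is symmetric about its midpoint. Its grid sum is zero, because its integral is zero and its knots lie on the grid. So it is orthogonal to affine functions.

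The squared norms give $\omega_j\asymp\min\{1,16^{-j}/\ell^2\}$. Hence
$$\sum_j\omega_jN_j\asymp R':=R(h,\ell^{-2}),\qquad R'\ge N_Jh^2/\ell^2.$$
Since $b/\gamma\asymp1/(\ell\sqrt\gamma)$ and $\sum_j\sqrt{N_j}\le2\sqrt{N_J}$, Lemma 5 applies whenever
$$n\ge n_0:=C\sqrt{\frac{dR'}{\rho\gamma h^2}}.$$
For $n\in[n_0,2n_0]$, it gives expected error at least $ch^2\ge cA\alpha$, where $c$ does not depend on $A$. Choose $A>1/c$. By Remark 1, both $n^*$ and $n^*_{\rm pop}$ are at least $n_0$.

Finally, $h^2\asymp\alpha$, $\gamma\asymp\nu$ and $\ell^{-2}=\min\{\tau\beta^2/\gamma,h^{-2}\}$. Thus $R'\asymp R$, and $n_0$ has the order stated in (9). ∎

**Remark 2.** The hard objectives differ from one another only by public linear functions. With $\mu=0$ and $\beta=1$, two such objectives already need $\sqrt{d/\rho}\,\alpha^{-5/4}$ records, up to a constant. One model needs about $\sqrt{d/\rho}\,\alpha^{-1}$.

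In learning, the objectives of interest are usually population risks. The next theorem treats this case for convex losses.

**Theorem 2.** Under the assumptions of Theorem 1 with $\mu=0$,
$$c\Big(\sqrt{d/\rho}\ \alpha^{-(m+3)/4}+\alpha^{-2}\Big)\le n^*_{\rm pop}\le C\Big(\sqrt{d/\rho}\ \alpha^{-(m+3)/4}+\alpha^{-2}\log^2\tfrac1\alpha\Big).$$

*Proof.* The first term of the lower bound was proved above. For the second, take all objectives equal. Every point of $S$ then has excess risk at most $\operatorname{err}_F(S)$, and the classical $\Omega(\alpha^{-2})$ bound for linear losses applies [27].

For the upper bound, run only the level $h=h_*$ of Algorithm 1, with $c_x=0$, $K_x=\mathcal W$, $\kappa=\infty$ and $T\ge n^2$. Here $\nu=\alpha$. The proof of Theorem 1 gives privacy. It also gives $\operatorname{gap}_x(\hat w_x)\le\alpha$ for the empirical objectives at all grid points, except with probability $\alpha$.

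We now bound stability, as in [28]. Run the iteration on adjacent datasets with the same noise, and let $r_t$ be the distance between the two iterates at a grid point. Strong convexity and (10) give
$$r_{t+1}^2\le r_t^2-2\eta_t\Big(\nu r_t^2-\frac{Cr_t}n\Big)+C\eta_t^2\le(1-\nu\eta_t)r_t^2+\frac{C\eta_t}{\nu n^2}+C\eta_t^2.$$
For $t\ge3$, we have $1-\nu\eta_t=(t-3)/(t+1)\ge0$, and always $r_t\le2$. Induction gives $r_t^2\le C\nu^{-2}(n^{-2}+t^{-1})$. Since $T\ge n^2$, the two averaged outputs are within $C/(\alpha n)$.

Condition on the noise. Apply Fact 2 to each grid point and each objective, with $\zeta=c\,\alpha^{1+k/2}$. Apply Hoeffding's inequality at the population minimizer of each $\Phi_x$. If $n\ge C\alpha^{-2}\log^2(1/\alpha)$, then empirical and population objectives agree within $\alpha$ at all these models, except with probability $\alpha$.

Each $\hat w_x$ therefore has population gap at most $C\alpha$. Lemmas 1 and 2, applied to the population objectives, give expected Pareto error at most $C\alpha$. Rescaling $\alpha$ finishes the proof. ∎

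### C. Growing Number of Objectives

The exponent in Theorem 1 is linear in $m$, but its constants also depend on $m$. We now give bounds with absolute constants. Define
$$\Gamma=\log\binom{m+\lceil\alpha^{-2}\rceil}{m}\asymp\begin{cases}m\log\big(2+1/(m\alpha^2)\big),&m\le\alpha^{-2},\\[2pt]\alpha^{-2}\log(2+m\alpha^2),&m>\alpha^{-2}.\end{cases}\tag{11}$$
In both cases, $\Gamma\le Cm\log(1/\alpha)$.

**Theorem 3.** Let $m\ge2$, $0<\alpha\le c$, $\mu=0$, $\beta\in[1,\infty]$ and $d\ge Cm\log(1/\alpha)$. Then
$$\sqrt{d/\rho}\ e^{c\Gamma}\le n^*\le\sqrt{d/\rho}\ e^{C\Gamma}.$$
The lower bound also holds for $n^*_{\rm pop}$.

*Proof.* **Upper bound.** Put $t=\lceil\alpha^{-2}\rceil$. For each multiset $I$ of $t$ indices from $\{1,\dots,m\}$, let
$$w_I=\arg\min_{w\in\mathcal W}\ \frac1t\sum_{i\in I}F_i(w)+\frac\alpha2\|w\|^2.$$
There are $N\le e^\Gamma$ such multisets. Apply Fact 1 with indices drawn from $\lambda$. It shows that, for every $\lambda$, some $w_I$ minimizes $F_\lambda$ to within $5\alpha$.

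By strong convexity, each $w_I$ has sensitivity at most $2/(\alpha n)$. Add Gaussian noise of standard deviation $2\sqrt{N/\rho}/(\alpha n)$ to each coordinate, and project onto $\mathcal W$ to obtain $\hat w_I$. Then release the values $F_i(\hat w_I)$ with Gaussian noise of standard deviation $2\sqrt{mN/\rho}/n$. Each of these two steps is $\rho/2$-zCDP.

Suppose $n\ge C\alpha^{-2}\sqrt{dmN/\rho}$. Then all $2N$ noise vectors have norm at most $\alpha$, except with probability $2Ne^{-d}\le\alpha$. For each $\lambda$, the model with the least estimated value of $F_\lambda$ then has excess at most $8\alpha$.

Make this choice on a finite net of the simplex. Interpolate with a continuous partition of unity supported on $\ell_1$ balls of radius $\alpha$. Since $|F_i|\le1$, the resulting continuous map has excess at most $10\alpha$ for every $\lambda$. Lemma 2(b) gives expected Pareto error at most $12\alpha$.

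Both $m$ and $\alpha^{-2}$ are at most $e^\Gamma$. Replacing $\alpha$ by $\alpha/12$ changes $\Gamma$ by a constant factor. This proves the upper bound.

**Lower bound.** Let $A$ be a large constant, and then let $c_1$ be a small one. Set
$$t=\min\{k,\lfloor c_1\alpha^{-2}\rfloor\},\qquad\tau=t^{-1/2},\qquad\gamma=A\alpha,\qquad\ell=\sqrt{\gamma/\tau},\qquad b=1.$$
We choose $c_1$ so that $\ell\le1/32$. For small $\alpha$, we have $t\ge1$.

Form $t$ disjoint blocks of $B=\lfloor k/t\rfloor$ coordinates. In each block, choose one coordinate and give it a value in $\tau\big([\frac12,1]\cap(\frac12+2\ell\mathbb Z)\big)$. Set all other coordinates to zero. Each block has $Q$ choices, where $B/(4\ell)\le Q\le B/\ell$. Distinct choices are at distance at least $2\ell\tau$.

A greedy packing gives a set $\Theta$ of such vectors, any two of which differ in at least $t/2$ blocks, with
$$(Q/4)^{t/2}\le|\Theta|\le Q^t.$$
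This set is $\ell$-separated, and its members satisfy $\|\theta\|\le1$ and $\tau\|\theta\|_1\le1$.

We have $\log|\Theta|\asymp t\log(B/\ell)$. If $t=k$, then $B=1$ and $\ell^{-4}=1/(A^2\alpha^2k)$. If $t<k$, then $t\asymp\alpha^{-2}$, $\ell\asymp1$ and $B\asymp m\alpha^2$. In both cases, (11) gives $\log|\Theta|\asymp\Gamma$. In particular, (6) holds.

Apply Lemma 5 with a single family, consisting of the indicators of the points of $\Theta$ divided by 12. The fields are admissible because $\Theta$ is $\ell$-separated. Put $n_0=C\gamma^{-1}\sqrt{d|\Theta|/\rho}$. For $n\in[n_0,2n_0]$, the expected error is at least $c\gamma=cA\alpha$, where $c$ does not depend on $A$. Choose $A>1/c$ and use Remark 1. ∎

**Remark 3.** Without privacy, $O((d\log(1/\alpha)+\log m)/\alpha^2)$ records suffice in the population model. Hoeffding's inequality on an $\alpha$-net of $\mathcal W$ gives uniform convergence, and one returns the closure of the empirical Pareto set. Take $\alpha=m^{-1/2}$ and $d\asymp m\log m$. Then $O(m^2\log^2m)$ records suffice without privacy, whereas privacy requires $e^{\Omega(m)}$.

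**Remark 4.** The results extend to $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le1/2$. The upper bounds hold with $\rho\asymp\epsilon^2/\log(1/\delta)$. The lower bounds hold with $\rho=\epsilon^2$ whenever $\delta\le1/(48n_0)$, where $n_0$ is the bound in the corresponding proof. Indeed, privacy enters those proofs only through (8). Since $|Y|\le2V_j$, approximate DP gives
$$\mathbb EY\le(e^\epsilon-1)\mathbb E|Y'|+4\delta V_j\le2\epsilon\sqrt{V_j}+4\delta V_j.$$
This still implies $\mathbb E\langle\hat\zeta,\pi\rangle\le V_j/6$.

## V. Complexity Comparison

Table II compares our bounds with the earlier ones for convex Lipschitz losses. It assumes the empirical model, fixed $m$, a constant privacy level and $d\gtrsim\log(1/\alpha)$. Logarithmic factors are omitted in the first three rows, and $\mathcal Z$ denotes a finite data universe.

**Table II: Records Needed for the Pareto Set**

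| Method | Sample complexity |
|---|---|
| Lower bound for one model [3] | $\Omega(\sqrt d\,\alpha^{-1})$ |
| Grid of weights with composition | $O(\sqrt d\,\alpha^{-(m+1)/2})$ |
| Private multiplicative weights [7] | $O(\sqrt{d\log\lvert\mathcal Z\rvert}\,\alpha^{-2})$ |
| Theorem 1 | $\Theta(\sqrt d\,\alpha^{-(m+3)/4})$ |

Table III gives the factor $\sqrt R$ by which the whole set exceeds the single-model rate $\sqrt{d/(\rho\nu\alpha)}$. Positive $\mu$ and finite $\beta$ are treated as constants. Neither smoothness nor strong convexity lowers this factor on its own.

**Table III: Cost Relative to One Model**

| Losses | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| Convex, smooth or not | $\alpha^{-1/4}$ | $\alpha^{-1/2}$ | $\alpha^{-(m-1)/4}$ |
| Strongly convex, nonsmooth | $\alpha^{-1/4}$ | $\alpha^{-1/2}$ | $\alpha^{-(m-1)/4}$ |
| Strongly convex and smooth | $1$ | $\sqrt{\log(1/\alpha)}$ | $\alpha^{-(m-3)/4}$ |

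Algorithm 1 makes $O(\alpha^{-k/2}/(\nu\alpha))$ evaluations of the empirical objectives and their gradients. This is polynomial in $1/\alpha$ for fixed $m$.

## VI. Conclusion and Discussion

We determined the sample complexity of privately releasing the Pareto set of a convex learning problem. For a fixed number of objectives, the empirical bounds match up to constants under zCDP, and up to $\sqrt{\log(1/\delta)}$ under approximate DP with small $\delta$. For a growing number, they match up to a constant in the exponent.

Two regimes remain open. Our results assume dimension at least logarithmic in $1/\alpha$, and the rate may be different in fixed dimension. Our hard records also have long descriptions, which [7] shows is unavoidable for large $m$. Structured classes such as generalized linear losses may therefore have cheaper Pareto sets.
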